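# On the Price of Satisficing: A Short Proof of the Conditional Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who accept any path within a factor $1+\kappa$ of the shortest may spend more time in total than perfectly rational drivers. Takalloo and Kwon bounded the ratio of the two totals by $(1+\kappa)^{n+1}$ for possibly asymmetric polynomial travel times of degree at most $n$ with nonnegative coefficients. Their bound assumes a monotonicity-type condition linking the satisficing flow to a flow with increased demand. We give a short proof under the same condition, for every $\kappa>0$. The proof cancels the traffic common to the two flows and adds two rerouting inequalities. A network with two arcs attains the value $(1+\kappa)^{n+1}$. For $n\ge1$, this network also shows that the ratio is unbounded if no condition is imposed, and that the bound is exact under a weaker condition supplied by the proof.

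**Keywords:** satisficing; approximate equilibrium; asymmetric travel times

## 1 Introduction

A *satisficing* decision maker, in the sense of Simon (1955), settles for an alternative that is good enough. Mahmassani and Chang (1987) brought this behavior into the study of traffic equilibria, and Di and Liu (2016) survey the models that followed. When drivers tolerate slightly longer paths, many traffic patterns can persist, and some of them are costlier than the perfectly rational user equilibrium.

Takalloo and Kwon (2020a) call the worst ratio of the total travel times the *price of satisficing* (PoSat). Their main result, Theorem 3 in the arXiv version whose numbering we follow, covers asymmetric polynomial travel times of degree $n$ with nonnegative coefficients. Under a monotonicity-type condition, it compares a satisficing flow with one that serves $1+\kappa$ times the demand, and deduces the bound $(1+\kappa)^{n+1}$. The proof adapts the sensitivity analysis of Dafermos and Nagurney (1984). It divides the paths into four classes, estimates each class by shortest-path times, and converts those times back into total travel times. It also passes through an equilibrium model with perception errors. We know of no other proof of this theorem.

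Our contribution is a simpler, self-contained proof. The idea is to test the equilibrium conditions on the *difference* of the two flows. The traffic that paths gain, and the traffic that paths lose supplemented by the extra demand, serve the same trips. Each equilibrium therefore gives one inequality between them, and the sum of the two inequalities is the required comparison.

The original statement needs three qualifications, each shown to be necessary in Section 4.4. The bound $(1+\kappa)^{n+1}$ requires the condition at the scaled rational equilibrium, which is where the original proof uses it. The case $\kappa=0$ is trivial if all rational equilibria have the same total travel time and can fail otherwise, so we take $\kappa>0$. Finally, the theorem closes by equating the supremum of PoSat with $(1+\kappa)^{n+1}$. As an unconditional statement, this is false for $n\ge1$. What the original argument establishes is the conditional upper bound together with an instance of that value. We prove both, and for $n\ge1$ we identify a class on which the equality is exact.

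Several ingredients come from earlier work. Comparison with increased demand appears in the bicriteria bound of Roughgarden and Tardos (2002), and its use for PoSat is due to Takalloo and Kwon (2020a). Our rerouting inequality is the standard inequality for approximate equilibria (Christodoulou et al., 2011), stated for any flow on the used paths. The new step is the choice of the flows to which it is applied.

PoSat has also been studied for separable travel times without the condition. Kleer and Schäfer (2017) give single-commodity bounds that depend on the size of the network. Cheng and Jiang (2026) determine the worst ratio in nonatomic congestion games with polynomial costs, which is $1+\sqrt{n\kappa}+O_n(\kappa)$ for small $\kappa$. Their examples already show that $(1+\kappa)^{n+1}$ cannot hold unconditionally. Neither result implies the conditional, asymmetric theorem considered here.

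Section 2 fixes the notation, and Section 3 proves the comparison inequality. Section 4 derives the bounds and examines their assumptions, and Section 5 closes the paper. The proof of the main result, Theorem 2, uses only Lemmas 1–3.

## 2 Notation and Definitions

Throughout, $\kappa>0$ is a real number, $n\ge0$ is an integer, and
$$
\rho=1+\kappa,\qquad \sigma=\rho^n-1 .
$$

### 2.1 Flows and Feasible Sets

A finite directed network has arc set $\mathcal A$ and origin–destination (OD) pairs $w\in\mathcal W$. Pair $w$ has demand $Q_w>0$ and a finite nonempty path set $\mathcal P_w$. We put $\mathcal P=\bigcup_w\mathcal P_w$.

A *flow* is any nonnegative vector $\boldsymbol f=(f_p)_{p\in\mathcal P}$. It *uses* path $p$ if $f_p>0$, and it *serves* the demand $\sum_{p\in\mathcal P_w}f_p$ for pair $w$. Its arc flows are $v_a=\sum_{p\ni a}f_p$. We write $\boldsymbol F$ for the set of flows serving the demands $Q_w$, and $\boldsymbol F_\rho$ for the set of flows serving the demands $\rho Q_w$.

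### 2.2 Travel Time Functions

Each arc travel time $t_a(\boldsymbol v)$ is a polynomial in all the arc flows, with nonnegative coefficients and total degree at most $n$. The set of such network instances is $\Omega(n)$. No symmetry is assumed, so $\Omega(n)$ includes the functions $\sum_{m=0}^n b_{am}(\boldsymbol d_{am}^\top\boldsymbol v)^m$ with nonnegative parameters used by Takalloo and Kwon (2020a). Travel times are *separable* if each $t_a$ depends on $v_a$ alone.

The path travel times and the total travel time are
$$
c_p(\boldsymbol f)=\sum_{a\in p}t_a(\boldsymbol v),\qquad C(\boldsymbol f)=\boldsymbol c(\boldsymbol f)^\top\boldsymbol f=\boldsymbol t(\boldsymbol v)^\top\boldsymbol v .
$$

### 2.3 Satisficing User Equilibrium and Its Price

**Definition 1.** For $\tau\ge0$, a flow $\boldsymbol f$ is a *multiplicative satisficing user equilibrium* with factor $\tau$, or $\tau$-MSatUE, if
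$$
f_p>0\implies c_p(\boldsymbol f)\le(1+\tau)\,c_q(\boldsymbol f)\qquad\text{for all }w\in\mathcal W\text{ and }p,q\in\mathcal P_w .
$$
A $0$-MSatUE is a *perfectly rational user equilibrium* (PRUE).

Given an instance and a PRUE $\boldsymbol f^0\in\boldsymbol F$ with $C(\boldsymbol f^0)>0$, we set
$$
\mathsf{PoSat}_\kappa=\max\big\{C(\boldsymbol f)/C(\boldsymbol f^0):\ \boldsymbol f\in\boldsymbol F\text{ is a }\kappa\text{-MSatUE}\big\}.
$$
If there are several PRUE flows, any one of them may be fixed as $\boldsymbol f^0$.

## 3 Rerouting in Satisficing User Equilibria

With travel times held fixed, traffic on acceptable paths can gain little by being rerouted.

**Lemma 1.** *Let $\boldsymbol h$ be a $\tau$-MSatUE. Suppose that the flows $\boldsymbol r$ and $\boldsymbol s$ serve the same demands, and that $\boldsymbol r$ uses only paths used by $\boldsymbol h$. Then*
$$
\boldsymbol c(\boldsymbol h)^\top\boldsymbol r\le(1+\tau)\,\boldsymbol c(\boldsymbol h)^\top\boldsymbol s .
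$$

*Proof.* Fix an OD pair, and let $\mu$ be its least path time under $\boldsymbol h$. Each unit of $\boldsymbol r$ for this pair costs at most $(1+\tau)\mu$, each unit of $\boldsymbol s$ costs at least $\mu$, and the two amounts of flow are equal. Sum over the pairs. ∎

For flows $\boldsymbol f$ and $\boldsymbol g$, define the gains $\boldsymbol x$ and the losses $\boldsymbol y$ by
$$
x_p=\max\{g_p-f_p,0\},\qquad y_p=\max\{f_p-g_p,0\},
$$
and put
$$
\Delta_\tau(\boldsymbol f,\boldsymbol g)=[\boldsymbol c(\boldsymbol g)-\boldsymbol c(\boldsymbol f)]^\top(\boldsymbol g-\boldsymbol f)-\frac{\tau}{1+\tau}\,\boldsymbol c(\boldsymbol g)^\top\boldsymbol x-\frac{\kappa}{1+\kappa}\,\boldsymbol c(\boldsymbol f)^\top\boldsymbol y. \tag{1}
$$

**Lemma 2.** *If $\boldsymbol f\in\boldsymbol F$ is a $\kappa$-MSatUE and $\boldsymbol g\in\boldsymbol F_\rho$ is a $\tau$-MSatUE, then*
$$
\frac\kappa\rho\,\big[C(\boldsymbol g)-C(\boldsymbol f)\big]\ge\Delta_\tau(\boldsymbol f,\boldsymbol g).
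$$

*Proof.* For each pair $w$, the gains exceed the losses by $\kappa Q_w$. Hence the three flows
$$
\boldsymbol y+\kappa\boldsymbol f,\qquad \boldsymbol x,\qquad \boldsymbol y+\frac\kappa\rho\,\boldsymbol g
$$
serve the same demands. The first uses only paths used by $\boldsymbol f$, and the second uses only paths used by $\boldsymbol g$. Apply Lemma 1 at $\boldsymbol f$ to the first two flows, and at $\boldsymbol g$ to the last two:
$$
\frac{\boldsymbol c(\boldsymbol f)^\top\boldsymbol y}{1+\kappa}+\frac\kappa\rho\,C(\boldsymbol f)\le\boldsymbol c(\boldsymbol f)^\top\boldsymbol x,
\qquad
\frac{\boldsymbol c(\boldsymbol g)^\top\boldsymbol x}{1+\tau}\le\boldsymbol c(\boldsymbol g)^\top\boldsymbol y+\frac\kappa\rho\,C(\boldsymbol g). \tag{2}
$$
Since $\boldsymbol x-\boldsymbol y=\boldsymbol g-\boldsymbol f$, the sum of these inequalities is the claim. ∎

## 4 Bounding the Price of Satisficing

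### 4.1 Increased Travel Demands

The natural choice for $\boldsymbol g$ is a scaled PRUE. The two facts needed about it appear in Lemmas 6 and 8 of Takalloo and Kwon (2020a). Both follow from one observation.

**Lemma 3.** *If $\boldsymbol f^0\in\boldsymbol F$ is a PRUE of an instance in $\Omega(n)$, then $\rho\boldsymbol f^0\in\boldsymbol F_\rho$ is a $\sigma$-MSatUE and $C(\rho\boldsymbol f^0)\le\rho^{n+1}C(\boldsymbol f^0)$.*

*Proof.* Scaling a flow by $\rho$ multiplies every monomial, and hence every path time, by a factor between $1$ and $\rho^n$. This gives the bound on $C(\rho\boldsymbol f^0)$. For $p,q\in\mathcal P_w$ with $f_p^0>0$, it also gives
$$
c_p(\rho\boldsymbol f^0)\le\rho^nc_p(\boldsymbol f^0)\le\rho^nc_q(\boldsymbol f^0)\le\rho^nc_q(\rho\boldsymbol f^0). \qquad ∎
$$

### 4.2 Cases with Separable Travel Times

Before the main result, we recover the two inequalities of its separable companion, Theorem 2 of Takalloo and Kwon (2020a). Nothing later depends on this subsection. Here $\boldsymbol g$ is a PRUE for the increased demand, and Lemma 3 is replaced by a bound of Englert et al. (2010), stated for several OD pairs by Takalloo and Kwon (2020b). The appendix gives a direct proof.

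**Lemma 4.** *For a separable instance in $\Omega(n)$, any PRUE flows $\boldsymbol f^0\in\boldsymbol F$ and $\boldsymbol g\in\boldsymbol F_\rho$ satisfy $C(\boldsymbol g)\le\rho^{n+1}C(\boldsymbol f^0)$.*

**Theorem 1.** *In the setting of Lemma 4, let $\boldsymbol f\in\boldsymbol F$ be a $\kappa$-MSatUE such that*
$$
[\boldsymbol c(\boldsymbol g)-\boldsymbol c(\boldsymbol f)]^\top(\boldsymbol g-\boldsymbol f)\ge\kappa\sum_{p\in\mathcal P}c_p(\boldsymbol f)\,|g_p-f_p| .
$$
*Then $C(\boldsymbol f)\le C(\boldsymbol g)\le(1+\kappa)^{n+1}C(\boldsymbol f^0)$.*

*Proof.* Since $y_p\le|g_p-f_p|$, the assumption gives $\Delta_0(\boldsymbol f,\boldsymbol g)\ge0$. Apply Lemmas 2 and 4. ∎

### 4.3 General Cases with Asymmetric Travel Times

For general travel times, the condition of Takalloo and Kwon is
$$
[\boldsymbol c(\boldsymbol g)-\boldsymbol c(\boldsymbol f)]^\top(\boldsymbol g-\boldsymbol f)\ge\sigma S,
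\qquad\text{where }S=\sum_{p\in\mathcal P}\max\{c_p(\boldsymbol g),c_p(\boldsymbol f)\}\,|g_p-f_p| . \tag{3}
$$

**Theorem 2** (Takalloo and Kwon, 2020a, Theorem 3). *Let $\kappa>0$ and $n\ge0$. In parts (a) and (b), let $\boldsymbol f\in\boldsymbol F$ be any $\kappa$-MSatUE of an instance in $\Omega(n)$.*

*(a) If $\boldsymbol g\in\boldsymbol F_\rho$ is a $\sigma$-MSatUE and (3) holds, then $C(\boldsymbol f)\le C(\boldsymbol g)$.*

*(b) If $\boldsymbol f^0\in\boldsymbol F$ is a PRUE and (3) holds for the $\sigma$-MSatUE $\boldsymbol g=\rho\boldsymbol f^0$, then*
$$
C(\boldsymbol f)\le(1+\kappa)^{n+1}C(\boldsymbol f^0).
$$

*(c) Some instance in $\Omega(n)$ has $\mathsf{PoSat}_\kappa=(1+\kappa)^{n+1}$. Hence $\sup\mathsf{PoSat}_\kappa=(1+\kappa)^{n+1}$ over any subset of $\Omega(n)$ that contains this instance and whose other members satisfy the assumption of (b) for a costliest $\kappa$-MSatUE.*

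*Proof.* (a) If $n\ge1$, then $\kappa\le\sigma$, so both fractions in (1) with $\tau=\sigma$ are at most $\sigma/(1+\sigma)$. Since $x_p+y_p=|g_p-f_p|$, condition (3) gives
$$
\Delta_\sigma(\boldsymbol f,\boldsymbol g)\ge\sigma S-\frac{\sigma}{1+\sigma}S\ge0, \tag{4}
$$
and Lemma 2 yields $C(\boldsymbol f)\le C(\boldsymbol g)$. If $n=0$, then $\boldsymbol c$ is constant, and Lemma 1 gives $C(\boldsymbol f)\le\rho\,\boldsymbol c^\top(\boldsymbol g/\rho)=C(\boldsymbol g)$.

(b) By (a) and Lemma 3, $C(\boldsymbol f)\le C(\rho\boldsymbol f^0)\le\rho^{n+1}C(\boldsymbol f^0)$.

(c) Send one unit of demand over two parallel arcs. For $n=0$, take $t_1=\rho$ and $t_2=1$. For $n\ge1$, take a parameter $M\ge1$ and
$$
t_1(\boldsymbol v)=(\rho^{1/n}Mv_1+v_2)^n,\qquad t_2(\boldsymbol v)=(Mv_1+v_2)^n. \tag{5}
$$
In both cases $t_2\le t_1\le\rho t_2$, so every flow is a $\kappa$-MSatUE. Since $t_1>t_2$ whenever $v_1>0$, the only PRUE is $(0,1)$, with total travel time $1$. On $\boldsymbol F$ we have $C\le t_1\le\rho M^n$, with equality at $(1,0)$. Thus $\mathsf{PoSat}_\kappa=\rho M^n$, and we choose $M=\rho$. The statement about the supremum now follows from (b). ∎

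### 4.4 Illustrative Examples

Network (5) also explains the three qualifications made in the introduction. Throughout this subsection, $n\ge1$.

**Example 1 (the choice of $\boldsymbol g$ in part (b)).** Take $n=1$, $\kappa=1/4$ and $M=4$, so that $t_1=5v_1+v_2$ and $t_2=4v_1+v_2$. The satisficing flows $\boldsymbol f=(1/2,1/2)$ and $\boldsymbol g=(3/4,1/2)$ satisfy (3), whose two sides are $20/64$ and $17/64$. Yet $C(\boldsymbol f)=11/4$ exceeds $\rho^2C(\boldsymbol f^0)=25/16$. Condition (3) for one arbitrary $\boldsymbol g$ therefore does not imply the bound in (b).

**Example 2 (the case $\kappa=0$).** Put $\rho=1$ and $M=2$ in (5). Every flow is then a PRUE. For $\boldsymbol f=(1,0)$ and $\boldsymbol g=(0,1)$, both sides of (3) vanish, while $C(\boldsymbol f)=2^n>C(\boldsymbol g)$. If instead all PRUE flows of an instance have the same total travel time, parts (a) and (b) hold trivially at $\kappa=0$.

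**Example 3 (the supremum).** Letting $M\to\infty$ in (5) shows that the supremum of $\mathsf{PoSat}_\kappa$ over all of $\Omega(n)$ is infinite.

Restricting the supremum to instances that satisfy (3) makes it smaller than $\rho^{n+1}$. Indeed, (2) gives $S\ge\boldsymbol c(\boldsymbol f)^\top\boldsymbol x\ge(\kappa/\rho)C(\boldsymbol f)$, so (4) and Lemma 2 improve part (a) to
$$
\Big(1+\frac{\sigma^2}{1+\sigma}\Big)C(\boldsymbol f)\le C(\boldsymbol g).
$$
Part (b) improves by the same factor. This is why part (c) lists the attaining instance separately.

The weaker condition that the proof actually uses does give an exact equality.

**Theorem 3.** *Let $\kappa>0$ and $n\ge1$. Let $\Omega^*$ consist of the instances in $\Omega(n)$ that admit a costliest $\kappa$-MSatUE $\boldsymbol f\in\boldsymbol F$ and a number $\tau\ge0$ such that $\rho\boldsymbol f^0$ is a $\tau$-MSatUE and $\Delta_\tau(\boldsymbol f,\rho\boldsymbol f^0)\ge0$. Then $\Omega^*$ contains every instance in which a costliest $\kappa$-MSatUE satisfies the assumption of Theorem 2(b), and*
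$$
\max_{\Omega^*}\mathsf{PoSat}_\kappa=(1+\kappa)^{n+1}.
$$

*Proof.* The inclusion follows from Lemma 3 and (4). The upper bound follows from Lemmas 2 and 3. In (5) with $M=\rho$, take $\boldsymbol f=(1,0)$ and $\boldsymbol g=\rho\boldsymbol f^0=(0,\rho)$. Then $\boldsymbol c(\boldsymbol f)=(\rho^{n+1},\rho^n)$ and $\boldsymbol c(\boldsymbol g)=(\rho^n,\rho^n)$. Thus $\boldsymbol g$ is a PRUE and $\Delta_0(\boldsymbol f,\boldsymbol g)=\kappa\rho^n-\kappa\rho^n=0$. The instance attaining $\rho^{n+1}$ therefore belongs to $\Omega^*$. ∎

### 4.5 Comparison with the Earlier Approach

Both proofs compare $\boldsymbol f$ with $\rho\boldsymbol f^0$. They differ in how each step is carried out.

| Step | Takalloo and Kwon (2020a) | This paper |
|---|---|---|
| $C(\boldsymbol f)\le C(\boldsymbol g)$ | Four path classes, a sensitivity inequality for shortest-path times, and conversion to total times | The sum of the two inequalities (2) |
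| $\rho\boldsymbol f^0$ is satisficing | A variational inequality with multipliers for each arc and degree, and two lemmas on perception errors | One chain of inequalities from Definition 1 |
| The value $\rho^{n+1}$ occurs | A circular network with $m+l$ nodes and OD pairs, for rational $\rho=m/l$ | Two arcs and one OD pair, for every real $\rho>1$ |

For $n\ge1$, the two-arc network uses the asymmetry that the theorem allows. It does not replace the circular network of Christodoulou et al. (2011) in the separable setting.

## 5 Concluding Remarks

The conditional bound on the price of satisficing follows from two applications of one rerouting inequality, once the traffic common to the two flows has been removed. In Theorem 2(a) and (b) with $n\ge1$, polynomials enter only through the inequalities $0\le c_p(\boldsymbol f)\le c_p(\rho\boldsymbol f)\le\rho^nc_p(\boldsymbol f)$. The same proof therefore applies to any path costs with this property, including costs that are not additive over arcs.

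Both (3) and the weaker condition of Theorem 3 refer to equilibrium flows. It would be useful to have sufficient conditions that can be checked from the network and its demands alone.

## Appendix: Proof of Lemma 4

Like Englert et al. (2010), we combine the conditions for the two equilibria with suitable weights. We use Lemma 1 in place of their potential function.

Let $\boldsymbol v$ and $\boldsymbol u$ be the arc flows of $\boldsymbol f^0$ and $\boldsymbol g$. The flows $\rho\boldsymbol f^0$ and $\boldsymbol g$ serve the same demands, so Lemma 1 with $\tau=0$ gives
$$
\boldsymbol t(\boldsymbol u)^\top(\boldsymbol u-\rho\boldsymbol v)\le0\le\boldsymbol t(\boldsymbol v)^\top(\boldsymbol u-\rho\boldsymbol v). \tag{6}
$$
In particular, $C(\boldsymbol g)\le\rho\,\boldsymbol t(\boldsymbol u)^\top\boldsymbol v$. It remains to show that $\boldsymbol t(\boldsymbol u)^\top\boldsymbol v\le\rho^nC(\boldsymbol f^0)$. For $n=0$, this is an equality. For $n\ge1$, we have $\sigma>0$, and it suffices to prove for every arc that
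$$
\sigma v_a\,[t_a(u_a)-\rho^nt_a(v_a)]\le n\rho^{n-1}(u_a-\rho v_a)\,[t_a(u_a)-t_a(v_a)], \tag{7}
$$
because the right-hand sides have a nonpositive sum by (6).

If $v_a=0$ or $t_a\equiv0$, the left side of (7) is zero and the right side is nonnegative. Otherwise, put $z=u_a/(\rho v_a)$ and $r=t_a(u_a)/t_a(v_a)$. After division by $v_at_a(v_a)$, inequality (7) reads
$$
\sigma(r-\rho^n)\le n\rho^n(z-1)(r-1). \tag{8}
$$
The number $r$ is a weighted average of $1,\rho z,\dots,(\rho z)^n$, so it lies between $1$ and $(\rho z)^n$. Since (8) is affine in $r$, it suffices to check these two endpoints.

At $r=1$, inequality (8) says $-\sigma^2\le0$. At $r=(\rho z)^n$, after division by $\rho^n$, it says
$$
\sigma(z^n-1)\le\sigma n(z-1)z^n+n(z-1)(z^n-1).
$$
This holds because $z^n-1=(z-1)\sum_{j=0}^{n-1}z^j\le n(z-1)z^n$ and $(z-1)(z^n-1)\ge0$ for all $z\ge0$. ∎
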